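# Exact generic order of Newton-like methods on analytic semilinear elliptic problems in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The order of a Newton-like method in Banach space is a worst case over all smooth equations, and on a particular equation the method may be faster. We show that, generically, this does not happen on a large class of boundary value problems. Consider a second-order semilinear elliptic problem with analytic data in $d\ge2$ variables, written as a Hammerstein equation. Suppose that it has a regular solution along which no derivative of the nonlinearity of order two or more vanishes identically. Take any method without memory that is built with constant coefficients from the operator, its derivatives and linear solves, and let its Banach space order be $p$, $2\le p<\infty$. For almost every direction and almost every sufficiently small size of the initial error, we prove that $cp^n\le-\ln\|x_n-x^*\|\le Cn^4p^n$. Thus one equation, such as the planar Bratu problem, is a worst case for all these methods at once. For $d=1$ the same holds if the leading error term involves only second derivatives. As an application, the $q+2$-step scheme of Sharma, Argyros and Kumar adds $2q$, and not $3q$, to the Banach space order of its predictor.

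**Keywords** Newton-like methods · Order of convergence · Hammerstein equation · Rooted trees · Banach space

**Mathematics Subject Classification** 65J15 · 65H10 · 47H30 · 35J61

## 1 Introduction

Many boundary value problems and integral equations take the form $F(x)=0$, where $F:\Omega\subseteq B_1\to B_2$ is a smooth map between Banach spaces. A solution $x^*$ is called regular if $F'(x^*)$ has a bounded inverse. Near such a solution Newton's method converges quadratically, and many modifications of higher order are available [2,16,18]. A typical one is the scheme of Sharma, Argyros and Kumar [17],

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n^{(j)}&=z_n^{(j-1)}-\psi(x_n,y_n)F(z_n^{(j-1)}),\quad j=1,\dots,q,\\
x_{n+1}&=z_n^{(q)},
\end{aligned}\tag{1}
$$

where $z_n^{(0)}$ is a predictor of order $p_0\ge3$ and

$$
\psi(x,y)=\Big(-I+\tfrac32F'(y)^{-1}F'(x)+\tfrac12F'(x)^{-1}F'(y)\Big)F'(x)^{-1}.
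$$

An order theorem bounds the errors from above for all smooth equations. It is used to predict the speed on a particular equation. Conversely, it is checked on a particular equation by means of the computational order of convergence [19],

$$
COC_n=\frac{\ln(\|e_{n+1}\|/\|e_n\|)}{\ln(\|e_n\|/\|e_{n-1}\|)},\qquad e_n=x_n-x^*.\tag{2}
$$

Both practices assume that the general order and the observed order agree, and this can fail. For (1), the order $p_0+3q$ is stated in [17] and is observed there on discretizations of an integral equation with up to 100 unknowns. We shall see that the general order is $p_0+2q$. This raises the question of which equations show the true order of a method, and whether the equations met in applications are among them.

In this paper we answer the question for problems

$$
Ax+g(s,x)=0,\qquad s\in D\subset\mathbb R^d,\quad d\ge2,\tag{3}
$$

where $A$ is elliptic of second order and the data are analytic. The methods are those without memory and with constant coefficients that are defined in Sect. 2. Suppose that $x^*$ is regular and that no $\partial_x^kg(s,x^*(s))$, $k\ge2$, vanishes identically. Then every such method of finite Banach space order $p\ge2$ has R-order exactly $p$ on (3), for almost every direction and almost every small size of the initial error. If some of these derivatives vanish, as for polynomial $g$, the theorem holds with the worst-case order over Banach space equations in which the same derivatives vanish.

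The known results in this direction are of a different kind. Local convergence theorems and the mesh-independence principle [1,2] guarantee that convergence is at least as fast as predicted. Maximal order theorems, from Woźniakowski [20] to the recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [6,7], concern the worst case over a class of equations. The classical proof that elementary differentials are independent constructs a special system for each tree [5,9], and in any fixed dimension there are relations among them [4,8]. We know of no earlier result showing that a given equation from applications is a worst case for methods of all orders, either for one step or along the iteration.

Several of our tools are borrowed. Tree expansions come from Butcher's theory [5]. Probing a nonlinear equation with oscillating or complex exponential inputs, and separating the interaction terms by scaling, is a technique from inverse problems [13,14]. The ordering of derivatives in Lemma 4 is standard in differential algebra [12].

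In Sect. 2, we bound from below all iterates of the leading error term of a method. In Sect. 3, this bound is turned into the exact order of the sequence $\{x_n\}$. Examples are given in Sect. 4. In Sect. 5, the results are applied to the scheme (1) and to discretized equations.

## 2 Convergence-I

We first specify the methods. Vector expressions $u(x)$, called corrections, and operator expressions $W(x)$, called weights, are formed by finitely many uses of the following rules.

(r1) $0$ is a correction and $I$ is a weight. Both classes are closed under linear combinations with fixed real coefficients.

(r2) If $u,u_1,u_2,\dots$ are corrections, then $F'(x)^{-1}F(x+u)$ is a correction, and
$$
F'(x)^{-1}F^{(k)}(x+u)(u_1,\dots,u_{k-1},\cdot)\quad(k\ge1),\qquad F'(x)^{-1}\int_0^1F'(x+u+\theta u_1)\,d\theta
$$
are weights.

(r3) A weight applied to a correction is a correction. A product of weights is a weight. If $W$ is a weight and $W(x^*)\ne0$, then $W^{-1}$ is a weight.

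By induction, corrections vanish at $x^*$, and $W(x^*)$ is a multiple of $I$ that does not depend on $F$. A *Newton-like method* is an iteration $x_{n+1}=\Phi(x_n)$ with $\Phi(x)=x+u(x)$ for a correction $u$. The class contains the methods of Newton, Chebyshev, Halley and Jarratt, their compositions, and frozen-derivative schemes such as (1).

Put $T_k=\frac1{k!}F'(x^*)^{-1}F^{(k)}(x^*)$. A *tree* is either a leaf $\bullet$ or an unordered list $[\tau_1,\dots,\tau_k]$ of $k\ge2$ trees. It is *binary* if $k=2$ at every internal vertex. Let $|\tau|$ be the number of leaves, and define

$$
E_\bullet(e)=e,\qquad E_{[\tau_1,\dots,\tau_k]}(e)=T_k\big(E_{\tau_1}(e),\dots,E_{\tau_k}(e)\big).
$$

**Lemma 1** *For each Newton-like method there are real numbers $c_\tau$, independent of $F$, such that for every smooth $F$, every regular solution $x^*$ and every $n$,*
$$
\Phi(x^*+e)-x^*=\sum_{|\tau|\le n}c_\tau E_\tau(e)+O(\|e\|^{n+1}).
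$$

*Proof* The rules are unchanged if $F$ is replaced by $F'(x^*)^{-1}F$, whose Taylor series is $e+\sum_{k\ge2}T_k(e,\dots,e)$. We claim that each correction has an expansion in the $E_\tau(e)$, and that each weight has an expansion in $I$ and products of operators $T_k(E_{\tau_1}(e),\dots,E_{\tau_{k-1}}(e),\cdot)$, with coefficients independent of $F$. Rule (r1) preserves this property. Rule (r2) preserves it by Taylor's theorem and the Neumann series for $F'(x)^{-1}$. Rule (r3) preserves it by multiplication and the Neumann series. □

For $\Lambda\subseteq\{2,3,\dots\}$, let $\mathcal T_\Lambda$ be the set of trees in which the number of children of each internal vertex belongs to $\Lambda$. Put

$$
p_\Lambda=\min\{|\tau|:\tau\in\mathcal T_\Lambda,\ c_\tau\ne0\}.
$$

If $T_k=0$ for $k\ge2$ outside $\Lambda$, and $p=p_\Lambda$ is finite, the error equation reads

$$
\Phi(x^*+e)-x^*=H(e)+O(\|e\|^{p+1}),\qquad H=\sum_{\tau\in\mathcal T_\Lambda,\ |\tau|=p}c_\tau E_\tau.\tag{4}
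$$

For $\Lambda=\{2,3,\dots\}$ we call $p_\Lambda$ the *Banach space order* of $\Phi$. It is valid for all smooth equations by Lemma 1, and Corollary 1 below confirms that no larger order is.

We shall work under the following hypotheses (A).

(a1) $D\subset\mathbb R^d$ is bounded, open and connected, and $X=C(\bar D)$ has the maximum norm. The operator $A=-\sum a_{jl}\partial_j\partial_l+\sum a_j\partial_j+a_0$ has real analytic coefficients in $D$, and $(a_{jl})$ is symmetric and positive definite. The bounded linear operator $G:X\to X$ satisfies $GAu=u$ for all $u\in C_c^\infty(D)$.

(a2) $F(x)=x-f+G\,g(\cdot,x)$, where $f\in X$, and $x^*$ is a regular solution of $F(x)=0$. For $|z|$ smaller than some constant,
$$
g(s,x^*(s)+z)=\sum_{k\ge0}w_k(s)z^k,
$$
where $w_k\in X$, $\|w_k\|\le C^{k+1}$, and $w_1,w_2,\dots$ are real analytic in $D$.

(a3) $\Lambda=\{k\ge2:w_k\not\equiv0\}$, and $\Phi$ is a Newton-like method with $2\le p=p_\Lambda<\infty$.

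(a4) Either $d\ge2$, or $d=1$ and all trees with nonzero coefficient in $H$ are binary.

Condition (a1) holds for any Green operator of $A$ that is bounded on $X$, whatever the boundary conditions. An equation satisfying (a1) and (a2) is called *full* if $w_k\not\equiv0$ for all $k\ge2$.

Set $K=F'(x^*)^{-1}G$ and $L=A+w_1$. Since $F'(x^*)u=u+G(w_1u)$, we have

$$
T_k(u_1,\dots,u_k)=K(w_ku_1\cdots u_k)\quad(k\ge2),\qquad KLu=u\quad(u\in C_c^\infty(D)).\tag{5}
$$

These operators are extended to complex-valued functions. We write $H^n$ for the $n$-fold composition of $H$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Theorem 1** *Suppose that the hypotheses (A) hold. Then there are a ball $U$ with centre $s_0$ and $\bar U\subset D$, and real functions $v_n\in C_c^\infty(U)$, such that for all large $n$ and all multi-indices $\alpha$,*
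$$
|H^n(v_n)(s_0)|\ge\exp(-Cnp^n),\qquad\|\partial^\alpha v_n\|\le C_\alpha\,p^{8|\alpha|n}.\tag{6}
$$

The proof evaluates $H^n$ on rapidly oscillating functions. It needs four lemmas.

Number the leaves of a tree by $1,\dots,p$, and record the set of leaves below each internal vertex. This gives a family $\mathcal S$ of sets, each with at least two elements, any two of which are nested or disjoint. We call $\mathcal S$ a *hierarchy*. It determines the numbered tree. For a positive definite quadratic form $Q$ on $\mathbb R^d$, put

$$
f_{\mathcal S}(\xi_1,\dots,\xi_p)=\prod_{S\in\mathcal S}\frac1{Q(\xi_S)},\qquad\xi_S=\sum_{l\in S}\xi_l .
$$

**Lemma 2** *If $d\ge2$, the rational functions $f_{\mathcal S}$ are linearly independent. If $d=1$, those belonging to binary trees are linearly independent.*

*Proof* Suppose that $\sum\gamma_{\mathcal S}f_{\mathcal S}=0$, where the sum is nonempty and all its coefficients are nonzero.

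Let $d\ge2$. Choose coordinates in which $Q$ is a sum of squares. The relation persists for complex arguments, so we may take
$$
\xi_l=\Big(\frac{z_l+z_l'}2,\frac{z_l-z_l'}{2i},0,\dots,0\Big),\qquad z_l,z'_l>0.
$$
Then $Q(\xi_S)=z_Sz_S'$. Among the hierarchies in the sum, let $\mathcal S_0$ minimize $\mu(\mathcal S)=\sum_{S\in\mathcal S}(|S|-1)$. Renumber the leaves so that all members of $\mathcal S_0$ are intervals. Replace $z_l$ by $R^lz_l$ and $z_l'$ by $R^{-l}z_l'$. As $R\to\infty$,
$$
f_{\mathcal S}\sim R^{-\sum_S(\max S-\min S)}\prod_{S\in\mathcal S}\frac1{z_{\max S}\,z'_{\min S}}.
$$
We have $\sum_S(\max S-\min S)\ge\mu(\mathcal S)\ge\mu(\mathcal S_0)$, and the first inequality is strict unless all members of $\mathcal S$ are intervals. Multiply the relation by $R^{\mu(\mathcal S_0)}$ and pass to the limit. We obtain a relation among the displayed monomials in which only hierarchies of intervals occur, and $\mathcal S_0$ is one of them.

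Such a monomial tells how many intervals begin and end at each $l$. Write that many opening brackets before $l$ and closing brackets after $l$. Since the intervals are nested or disjoint, matching the brackets recovers them. The monomials are therefore distinct. Hence $\gamma_{\mathcal S_0}=0$, a contradiction.

Let $d=1$, so that we may take $Q(\xi)=\xi^2$, and let the trees be binary. We use induction on $p$, with $f_\emptyset=1$ for a single leaf. The cases $p\le2$ are trivial. For $p\ge3$, let $S_0$ be a largest proper subset of $\{1,\dots,p\}$ that belongs to some hierarchy in the sum, and let $S_1$ be its complement.

A binary hierarchy $\mathcal S$ has at most $|S_0|-1$ members contained in $S_0$, with equality exactly when $S_0\in\mathcal S$. If this happens for a hierarchy in the sum, then $S_0$ and $S_1$ are the two children of its root, by maximality. Replace $\xi_l$ by $t\xi_l$ for $l\in S_0$, multiply by $t^{2|S_0|-2}$ and let $t\to0$. We get
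$$
\xi_{S_1}^{-2}\sum_{\mathcal S\ni S_0}\gamma_{\mathcal S}\,f_{\mathcal S|S_0}\,f_{\mathcal S|S_1}=0,
$$
where $\mathcal S|S_j$ consists of the members contained in $S_j$. The two factors depend on disjoint sets of variables. By the induction hypothesis the products are independent, a contradiction. □

For $h>0$ and $m\ge1$, put $\varepsilon_m(s)=\exp(ims_1/h)$, where $s_1$ is the first coordinate of $s$. With $\eta=h/m$, differentiation gives

$$
L(\varepsilon_mb)=\varepsilon_m\,\eta^{-2}a_{11}\big(I-\eta N_1-\eta^2N_2\big)b,\tag{7}
$$

where $N_1=ia_{11}^{-1}(2\sum_la_{1l}\partial_l-a_1)$ and $N_2=-a_{11}^{-1}L$. Define the formal power series

$$
\hat K(\eta)=\eta^2\sum_{j\ge0}(\eta N_1+\eta^2N_2)^j\,a_{11}^{-1}.
$$

For an amplitude $\varphi$ and $\tau=[\tau_1,\dots,\tau_k]$, put

$$
\hat E_\bullet(\varphi;h)=\varphi,\qquad\hat E_\tau(\varphi;h)=\hat K(h/|\tau|)\Big(w_k\prod_{l=1}^k\hat E_{\tau_l}(\varphi;h)\Big).
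$$

Replacing $E_\tau$ by $\hat E_\tau$ in (4) gives a formal series

$$
\hat H(\varphi;h)=\sum_jh^j\Theta_j(\varphi).
$$

Each $\Theta_j$ is a homogeneous polynomial of degree $p$ in the derivatives $\varphi_\alpha=\partial^\alpha\varphi$, with coefficients analytic in $D$.

**Lemma 3** *Under the hypotheses (A), some $\Theta_j$ is nonzero.*

*Proof* Let $\omega(\tau)$ be the number of internal vertices of $\tau$, and let $\omega$ be its least value among the trees occurring in $H$. Let $w_\tau$ be the product of the functions $w_k$ attached to the internal vertices of $\tau$. Since $D$ is connected and these functions are analytic and nonzero, there is a point $s$ at which $w_\tau(s)\ne0$ for all trees in $H$. Put $Q(\xi)=\sum a_{jl}(s)\xi_j\xi_l$.

The coefficient of $\eta^j$ in $\hat K(\eta)$ has order at most $j-2$. Hence a monomial in the coefficient of $h^j$ in $\hat E_\tau$ contains at most $j-2\omega(\tau)$ derivatives of $\varphi$ in total. This number drops if a derivative falls on a coefficient or if a lower-order term of $L$ is used. Therefore the part of $\Theta_j$ with exactly $j-2\omega$ derivatives comes only from trees with $\omega(\tau)=\omega$. At $s$, it is computed by freezing all coefficients and keeping only the principal part of $L$.

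Let $\xi^0=(1,0,\dots,0)$. The frozen operator $\hat K(\eta)$ multiplies the exponential with frequency $\zeta$ by the Taylor series of $\eta^2/Q(\xi^0+\eta\zeta)$. Take for $\varphi$ a sum of exponentials with frequencies $\zeta_1,\dots,\zeta_p$ and values $t_1,\dots,t_p$ at $s$. The coefficient of $t_1\cdots t_p$ in the parts just described, summed over $j$ with the factors $h^j$, is the Taylor series of
$$
h^{2\omega}\sigma(\xi^0+h\zeta_1,\dots,\xi^0+h\zeta_p),\qquad
\sigma=\sum_{\omega(\tau)=\omega}c_\tau w_\tau(s)\sum_{\text{numberings of }\tau}f_{\mathcal S},
$$
where $\tau$ runs over the trees in $H$.

If all $\Theta_j$ were zero, the rational function $\sigma$ would have zero Taylor series at $(\xi^0,\dots,\xi^0)$, and so would vanish. Different trees give different hierarchies, and each hierarchy of shape $\tau$ occurs a positive number of times in the inner sum. This contradicts Lemma 2. □

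Let $r$ be the least index with $\Theta_r\ne0$, and write $\Theta=\Theta_r$. Its $n$-fold composition $\Theta^n$ is again a polynomial in the $\varphi_\alpha$.

**Lemma 4** *There is a point $s_0\in D$ with the following property. For every $n$ there is a complex polynomial $\pi_n$ on $\mathbb R^d$ such that*
$$
|\partial^\alpha\pi_n(s_0)|\le1\quad\text{for all }\alpha,\qquad|\Theta^n(\pi_n)(s_0)|\ge\exp(-Cp^n).
$$

*Proof* Order the multi-indices first by length and then lexicographically. This order is preserved by addition. Order the monomials in the $\varphi_\alpha$ lexicographically, comparing the exponents of the highest variables first. For a nonzero polynomial $Y$, let $\operatorname{lc}(Y)$ be the coefficient of its largest monomial. It is a nonzero analytic function.

Let $Y$ have positive degree, largest monomial $M$ and highest variable $\varphi_\alpha$. For $\beta\ne0$,
$$
\partial^\beta Y=\frac{\partial Y}{\partial\varphi_\alpha}\varphi_{\alpha+\beta}+\text{terms in variables lower than }\varphi_{\alpha+\beta}.
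$$
So for every $\beta$, including $\beta=0$, the largest monomial of $\partial^\beta Y$ is $\varphi_{\alpha+\beta}M/\varphi_\alpha$. Its coefficient is a positive integer multiple of $\operatorname{lc}(Y)$.

When $Y$ is substituted into a monomial $\prod_{l=1}^p\varphi_{\beta_l}$ of $\Theta$, the largest monomial of the result is $(M/\varphi_\alpha)^p\prod_l\varphi_{\alpha+\beta_l}$. This correspondence is strictly increasing. Hence $\operatorname{lc}(\Theta(Y))$ is a positive integer multiple of $\operatorname{lc}(\Theta)\operatorname{lc}(Y)^p$. By induction, $\operatorname{lc}(\Theta^n)$ is a positive integer multiple of $\operatorname{lc}(\Theta)^{1+p+\dots+p^{n-1}}$.

Choose $s_0$ with $\operatorname{lc}(\Theta)(s_0)\ne0$. At $s_0$, the polynomial $\Theta^n$ has a coefficient of modulus at least $\exp(-Cp^n)$. By Cauchy's inequality, its modulus is at least as large at some point with all $|\varphi_\alpha|\le1$. Only finitely many variables occur, and we take $\pi_n$ to be the Taylor polynomial with these derivatives at $s_0$. □

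Fix a ball $U$ with centre $s_0$ and $\bar U\subset D$. Fix also $\chi\in C_c^\infty(U)$ that equals $1$ near $s_0$ and satisfies

$$
\sup_U|\partial^\alpha\chi|\le C^{|\alpha|+1}(\alpha!)^2.\tag{8}
$$

Such cutoff functions exist [10, Chap. 1]. The next lemma compares the formal series with the true operators, uniformly in the size of the tree.

**Lemma 5** *There are constants $c,\Gamma>0$ with the following property. Let $\varphi=\chi\pi_n$ and $J\ge2$. Let $\tau$ have $\nu$ vertices, leaves included, each with at most $p$ children. Let $y_\tau$ be the sum of the terms of degree at most $J$ in $h$ of $\hat E_\tau(\varphi;h)$. Then*
$$
\|E_\tau(\varepsilon_1\varphi)-\varepsilon_{|\tau|}y_\tau\|\le\nu\,\Gamma^\nu2^{-J}\qquad\text{for }0<h\le cJ^{-2}.\tag{9}
$$

*Proof* All constants in this proof are independent of $J$, $n$ and $\tau$. For $0\le M\le J$ and $\delta=\delta_0/J$, put
$$
|b|_M=\sum_{|\alpha|\le M}\frac{\delta^{|\alpha|}}{\alpha!}\sup_U|\partial^\alpha b|.
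$$
These norms are submultiplicative by Leibniz's rule, and $|\partial_lb|_{M-1}\le(J/\delta)|b|_M$.

The functions $\chi$, $\pi_n$, $1/a_{11}$, $w_2,\dots,w_p$ and the coefficients of $N_1,N_2$ satisfy a common bound of the form (8). Since $\alpha!\le J^{|\alpha|}$ for $|\alpha|\le J$, their norms $|\cdot|_J$ are bounded if the constant $\delta_0$ is small enough. Thus, with $B=CJ^2\ge1$,
$$
|N_1b|_{M-1}\le B|b|_M,\qquad|N_2b|_{M-2}\le B^2|b|_M.
$$
Put $h_0=1/(4B)$. On series in $h$ taken modulo $h^{J+1}$, define
$$
\Big\|\sum_jh^jb_j\Big\|_*=\sum_{j\le J}h_0^j\,|b_j|_{J-j}.
$$
This norm is submultiplicative. For every $m\ge1$, the operator $N=(h/m)N_1+(h/m)^2N_2$ has norm at most $1/2$.

Let $\tau=[\tau_1,\dots,\tau_k]$, $m=|\tau|$ and $\Pi=\prod_l\|y_{\tau_l}\|_*$. Put $z=a_{11}^{-1}w_k\prod_ly_{\tau_l}$, and let $u$ be the part of degree at most $J-2$ of the series $(I-N)^{-1}z$. Then
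$$
y_\tau=(h/m)^2u,\qquad\|y_\tau\|_*\le\|u\|_*\le C\Pi.
$$
Write the polynomial $(I-N)u-z$ as $\sum_jh^jr_j$. It has no terms of degree below $J-1$, and $\sum_jh_0^j\sup|r_j|\le C\Pi$. For $h\le h_0/2$ it is therefore bounded by $C2^{-J}\Pi$. By (7),
$$
\Big\|L(\varepsilon_my_\tau)-w_k\prod_l\varepsilon_{|\tau_l|}y_{\tau_l}\Big\|\le C2^{-J}\Pi.
$$
The function $y_\tau$ has compact support in $U$. Applying $K$ and using (5), we get

$$
\big\|\varepsilon_my_\tau-T_k(\varepsilon_{|\tau_1|}y_{\tau_1},\dots,\varepsilon_{|\tau_k|}y_{\tau_k})\big\|\le C2^{-J}\Pi.\tag{10}
$$

Let $\Gamma\ge1$ exceed these constants $C$, the norms of $T_2,\dots,T_p$, and the bound for $|\varphi|_J$. Induction gives $\|y_\tau\|_*\le\Gamma^\nu$ and $\|E_\tau(\varepsilon_1\varphi)\|\le\Gamma^\nu$. Finally, replace the arguments of $T_k$ in (10) one at a time by the $E_{\tau_l}(\varepsilon_1\varphi)$. If (9) holds for the $\tau_l$, these replacements cost at most $(\nu-1)\Gamma^\nu2^{-J}$, and the right side of (10) is at most $\Gamma^\nu2^{-J}$. Since (9) is trivial for a leaf, it follows by induction. □

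*Proof of Theorem 1* Put $P=p^n$, $J=P^2$ and $\varphi=\chi\pi_n$. By multilinearity, $H^n$ is a combination of terms $E_\tau$ with $|\tau|=P$. These trees have fewer than $2P$ vertices, each with at most $p$ children, and the moduli of the coefficients sum to at most $C^P$.

Replacing every leaf of a tree by a tree with $p^k$ leaves multiplies the number of leaves below each old vertex by $p^k$. The formal series of $H^n$ is therefore
$$
\hat H(\,\cdot\,;h/p^{n-1})\circ\dots\circ\hat H(\,\cdot\,;h/p)\circ\hat H(\varphi;h)=\gamma_nh^{j_0}\Theta^n(\varphi)+\text{higher powers of }h,
$$
where
$$
j_0=r\,\frac{P-1}{p-1}\le rP,\qquad\gamma_n=\prod_{k=0}^{n-1}p^{-rkp^{n-1-k}}\ge\exp(-CP).
$$
For large $n$ we have $j_0\le J$. Let $Y(h)$ be the part of degree at most $J$ of this series, evaluated at $s_0$. By Lemma 4, its coefficient of $h^{j_0}$ has modulus at least $\exp(-CP)$.

Let $h_1=cJ^{-2}$ be as in Lemma 5. Markov's inequality [3] states that $\max|Z'|\le(2J^2/h_1)\max|Z|$ on $[0,h_1]$ for every polynomial $Z$ of degree at most $J$. Applying it $j_0$ times gives
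$$
\max_{[0,h_1]}|Y|\ge\exp(-CP)\,(2J^2/h_1)^{-j_0}\ge\exp(-CnP).
$$
By the same inequality, $|Y|$ takes at least half of its maximum at some $h\in[h_1/(4J^2),h_1]$. Fix this $h$. Lemma 5 gives
$$
\big|H^n(\varepsilon_1\varphi)(s_0)-\varepsilon_P(s_0)Y(h)\big|\le C^P2^{-P^2}.
$$
Hence $|H^n(\varepsilon_1\varphi)(s_0)|\ge\exp(-CnP)$ for large $n$.

Write $\varepsilon_1\varphi=u_1+iu_2$ with $u_1,u_2$ real. The function $Z(t)=H^n(u_1+tu_2)(s_0)$ is a polynomial of degree at most $P$. Bernstein's inequality [3] gives $|Z(i)|\le(1+\sqrt2)^P\max_{[-1,1]}|Z|$. So the first estimate in (6) holds for $v_n=u_1+tu_2$ with a suitable $t\in[-1,1]$. The second holds because each derivative of $\varphi$ is bounded independently of $n$, and $1/h\le CJ^4=Cp^{8n}$. □

## 3 Convergence-II

We now pass from the leading error term to the sequence $\{x_n\}$. Since $X$ carries no Lebesgue measure, "almost every direction" is understood in the sense of Hunt, Sauer and Yorke [11]. A Borel set $\mathcal V\subset X$ is *prevalent* if there is a random element $u$, with compactly supported law, such that $v+u\in\mathcal V$ almost surely for every $v\in X$. In finite dimension this is equivalent to having full Lebesgue measure.

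**Theorem 2** *Suppose that the hypotheses (A) hold. Then there are $\varrho>0$ and a prevalent cone $\mathcal V\subset X\setminus\{0\}$ with the following property. For every $v\in\mathcal V$ and almost every real $t$ with $\|tv\|<\varrho$, the sequence generated by $\Phi$ from $x_0=x^*+tv$ is well defined and satisfies*

$$
p^n\ln2\le-\ln\|x_n-x^*\|\le Cn^4p^n,\qquad n\ge1,\tag{11}
$$

*where $C$ depends on $x_0$. In particular,*
$$
\lim_{n\to\infty}\big|\ln\|x_n-x^*\|\big|^{1/n}=p,
$$
*so the R-order is exactly $p$. For every $\epsilon>0$, the inequality $|COC_k-p|\le\epsilon$ holds for all but $O(\ln n)$ of the indices $k\le n$.*

*The random element witnessing prevalence can be taken in $C_c^\infty(D)$. If the equation is full, then $p$ is the Banach space order of $\Phi$.*

*Proof* Let $s_0$ and $v_n$, $n\ge n_0$, be given by Theorem 1, and again write $P=p^n$. Define
$$
\mathcal V=\Big\{v\in X:\ \liminf_{n\to\infty}\frac{\ln|H^n(v)(s_0)|}{n^2p^n}>-\infty\Big\}.
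$$
This is a Borel set. It is invariant under multiplication by nonzero numbers, because $H^n$ is homogeneous of degree $P$.

Let $\theta_n$ be independent and uniformly distributed on $[-1,1]$, and put
$$
u=\sum_{n\ge n_0}\exp(-n^2)\,\theta_nv_n.
$$
By (6), the series and all its derivatives converge uniformly in $s$ and in the $\theta_n$. Thus $u\in C_c^\infty(D)$ and its law has compact support.

Fix $v\in X$ and all $\theta_k$ with $k\ne n$. Then
$$
H^n(v+u)(s_0)=\exp(-n^2P)\,H^n(v_n)(s_0)\,Z(\theta_n),
$$
where $Z$ is a monic polynomial of degree $P$. For any complex $\zeta$, the expectation of $|\theta_n-\zeta|^{-1/2}$ is at most $2$. By Hölder's inequality, so is the expectation of $|Z(\theta_n)|^{-1/(2P)}$. Hence $|Z(\theta_n)|\le\exp(-nP)$ with probability at most $2\exp(-n/2)$. By (6) and the Borel–Cantelli lemma, $v+u\in\mathcal V$ almost surely. So $\mathcal V$ is prevalent.

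By (a2) and the rules (r1)–(r3), the map $\Psi(e)=\Phi(x^*+e)-x^*$ is holomorphic near $0$ in the complexification of $X$. By (4), there are $\kappa\ge1$ and $0<R\le1/(2\kappa)$ such that $\Psi$ is holomorphic for $\|e\|<2R$ and
$$
\kappa\|\Psi(e)\|\le(\kappa\|e\|)^p\qquad\text{for }\|e\|\le R.
$$
The ball $\|e\|\le R$ is invariant, and on it

$$
\kappa\|\Psi^n(e)\|\le(\kappa\|e\|)^P,\qquad\Psi^n(e)=H^n(e)+O(\|e\|^{P+1}).\tag{12}
$$

This gives the left inequality in (11). Put $\varrho=R/2$.

Let $v\in\mathcal V$ with $\|v\|=1$. By (12), the function $\phi_n(t)=t^{-P}\Psi^n(tRv)(s_0)$ is holomorphic and bounded by $1$ on the unit disc. Moreover, $\phi_n(0)=R^PH^n(v)(s_0)$, so $-\ln|\phi_n(0)|\le Cn^2P$ for large $n$.

Every holomorphic $\phi$ on the unit disc with $|\phi|\le1$ and $\phi(0)\ne0$ satisfies

$$
\int_{-1/2}^{1/2}\ln\frac1{|\phi(t)|}\,dt\le C\ln\frac1{|\phi(0)|}\tag{13}
$$

with an absolute constant. Indeed, by Jensen's formula $\phi$ has at most $C\ln(1/|\phi(0)|)$ zeros in $|t|\le3/4$. The Blaschke factor of each of them contributes a bounded amount to the integral. After division by these factors, the function is still bounded by $1$, has no zeros in $|t|\le3/4$, and has modulus at least $|\phi(0)|$ at the origin. Harnack's inequality then gives (13).

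Summing (13) over large $n$, we see that $\sum_nn^{-4}p^{-n}\ln(1/|\phi_n(t)|)$ is integrable on $[-1/2,1/2]$. Its terms are therefore bounded for almost every $t$. Since $\|\Psi^n(tRv)\|\ge|t|^P|\phi_n(t)|$, the right inequality in (11) follows for large $n$. In particular no error is zero, and enlarging $C$ covers the remaining $n$.

Finally, put $\ell_k=-\ln(\kappa\|x_k-x^*\|)$ and $\rho_k=\ell_{k+1}/\ell_k$. Then $\rho_k\ge p$, while (11) gives $\prod_{k<n}(\rho_k/p)\le Cn^4$. For any $\epsilon'>0$, only $O(\ln n)$ indices $k\le n$ can therefore have $\rho_k>p+\epsilon'$. By (2),
$$
COC_k=\frac{\rho_k-1}{1-1/\rho_{k-1}}.
$$
This expression is continuous at $\rho_k=\rho_{k-1}=p$ and has the value $p$ there, which proves the assertion about $COC_k$. □

**Corollary 1** *Fix one full equation with $d\ge2$. If a Newton-like method satisfies $\|\Phi(x)-x^*\|=O(\|x-x^*\|^{p'})$ for this equation, then it satisfies such an estimate at every regular solution of every smooth equation in Banach space.*

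*Proof* Let $p$ be the Banach space order. If $p<p'$, then (4) forces $H=0$ for the given equation. This contradicts Theorem 1 if $p\ge2$. If $p=1$, it contradicts $H(e)=c_\bullet e$ with $c_\bullet\ne0$. So $p\ge p'$, and Lemma 1 applies. □

*Remark* (a) If $g$ is real analytic near the graph of a classical solution $x^*\in C(\bar D)$ of (3), then $x^*$ is analytic in $D$ [15]. The conditions on the $w_k$ in (a2) are then automatic. If, in addition, $g$ depends only on $x$ and is not a polynomial, and $x^*$ is not constant, the equation is full.

(b) Hypothesis (a4) is used only to show that the rational function $\sigma$ in Lemma 3 is nonzero. For $d=1$, Theorems 1 and 2 therefore hold whenever this can be checked. We do not claim them for all methods when $d=1$.

(c) We have not shown that the whole sequence $COC_k$ converges to $p$. That would follow if the factor $n^4$ could be removed from (11). Methods with memory, and methods whose coefficients depend on norms or inner products of residuals, lie outside the rules (r1)–(r3).

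## 4 Examples

We verify the hypotheses for two standard problems.

*Example 1* Let $D$ be a smoothly bounded plane domain, and consider the Bratu problem
$$
-\Delta x=\lambda\exp(x)\ \text{ in }D,\qquad x=0\ \text{ on }\partial D,
$$
with $\lambda>0$. Let $G$ be the Dirichlet Green operator of $A=-\Delta$, and take $f=0$ and $g(s,x)=-\lambda\exp(x)$. For small $\lambda$, the implicit function theorem gives a regular solution. At any regular solution,
$$
w_k=-\lambda\exp(x^*)/k!,
$$
so the equation is full. Theorem 2 applies to every Newton-like method of finite Banach space order $p\ge2$. By Corollary 1, a local error estimate of order $p'$ on this one problem establishes the order $p'$ for all smooth equations in Banach space.

*Example 2* Let $D=(0,1)$ and $A=-d^2/ds^2$. Let $G$ be the integral operator with kernel $\min(s,t)(1-\max(s,t))$, which is also the kernel in [17, Example 1]. Consider

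$$
x+G(x^2)=0,\qquad x^*=0.\tag{14}
$$

Here $F'(x^*)=I$ and $\Lambda=\{2\}$. All trees in $\mathcal T_\Lambda$ are binary, so (a4) holds for every method. Thus (14) is a worst case among quadratic equations in Banach space for every Newton-like method with $2\le p_{\{2\}}<\infty$.

## 5 Applications

We first determine the order of the scheme (1).

**Proposition 1** *Let the predictor in (1) be a Newton-like method of Banach space order $p_0$, $3\le p_0<\infty$. Then (1) has Banach space order $p_0+2q$. On every full equation with $d\ge2$, Theorem 2 holds with $p=p_0+2q$.*

*If the predictor is $z_n^{(0)}=y_n-F'(y_n)^{-1}F(y_n)$, then Theorem 2 holds with $p=4+2q$ for every $d\ge1$ and every equation satisfying (a1), (a2) and $w_2\not\equiv0$.*

*Proof* Normalize $F'(x^*)=I$. Write $e=x_n-x^*$, $b=T_2(e,e)$, $M_u=T_2(u,\cdot)$ and $V=T_3(e,e,\cdot)$. Up to terms of order three in $e$, we have $y_n-x^*=b$ and
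$$
\begin{aligned}
F'(x_n)^{-1}&=I-2M_e+4M_e^2-3V,\\
F'(y_n)^{-1}&=I-2M_b,\\
F'(x_n)^{-1}F'(y_n)F'(x_n)^{-1}&=I-4M_e+12M_e^2-6V+2M_b.
\end{aligned}
$$
Adding these with the coefficients $-1$, $3/2$ and $1/2$ gives
$$
I-\psi(x_n,y_n)=2(M_b-M_e^2)+O(\|e\|^3).
$$
Each substep multiplies the error by $I-\psi$, up to a term quadratic in that error. The latter is of higher order because $2p_0>p_0+2$. If $Z$ is the leading term of the predictor, the term of degree $p_0+2q$ is therefore

$$
H(e)=2^q(M_b-M_e^2)^qZ(e),\tag{15}
$$

and there are no terms of lower degree.

On trees, $M_b-M_e^2$ acts by $\tau\mapsto[[\bullet,\bullet],\tau]-[\bullet,[\bullet,\tau]]$. For $|\tau|\ge3$, the first tree determines $\tau$ and has no leaf attached to its root, whereas the second has one. The map is thus injective on combinations of such trees, and the Banach space order is $p_0+2q$.

For the double Newton predictor, $Z=T_2(b,b)$. All trees in (15) are then binary, and (a3), (a4) hold as soon as $2\in\Lambda$. □

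In particular, the methods called $M_7$ and $M_{10}$ in [17] have generic R-orders six and eight on these equations. The expansions in [17] write both $M_b$ and $M_e^2$ as $T_2^2(e_n)^2$, which is correct for one equation but not for systems. For example, take $F(x_1,x_2)=(x_1+x_2^2,\;x_2+x_1^2)$, $x^*=0$ and $e=(\alpha,\beta)$. With the double Newton predictor, (15) gives
$$
H(e)=\tfrac12(-4\alpha\beta)^q(\alpha^3-\beta^3)\,(\alpha,-\beta).
$$
So the error estimates of Theorems 1 and 2 in [17] fail already for two equations.

The order six can also be checked by hand on (14). For $e\equiv1$ we have $b=s(1-s)/2$, $Z=G(b^2)$ and, when $q=1$, $H(e)=2G(bZ-GZ)$. Direct integration gives
$$
(bZ-GZ)(\tfrac12)=4^{-4}\cdot\frac{37}{4032}\ne0.
$$
Since $G$ is injective, one step of $M_7$ from the constant function $t$ has an error of exact order $t^6$ as $t\to0$.

Formula (15) also explains why the orders seven and ten are observed in [17, Table 3]. The equation discretized there is
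$$
x(s)-1+\frac s2\int_0^1\cos x(t)\,dt=0.
$$
Let $\iota$ be the function $\iota(s)=s$. Then $T_2(u,v)=\mathcal B(u,v)\,\iota$, where $\mathcal B$ is a nonzero multiple of the definite form $\int_0^1\cos(x^*)\,uv\,dt$. Hence
$$
H(e)=2^q\big(\mathcal B(e,e)\mathcal B(\iota,\iota)-\mathcal B(e,\iota)^2\big)^q\,\mathcal B(e,e)^2\,\mathcal B(\iota,\iota)\,\iota .
$$
Here $H\ne0$ but $H\circ H=0$. After one step the iterates lie on the line $1+\mathbb R\iota$, where the method acts as a scalar method. The same is true of the discretized systems, whatever their size. This shows why the proof of Theorem 2 needs a lower bound for all the iterates $H^n$, and why some condition on the kernel, such as (a1), is needed.

For equations satisfying (A), on the other hand, fine discretizations show the true order over any prescribed number of steps.

**Proposition 2** *Suppose that the hypotheses (A) hold and that $p$ is the Banach space order of $\Phi$. Let $X_m\subset X$ be finite-dimensional subspaces. Let $G_m:X\to X_m$ be linear with $\|G_m-G\|\to0$, and let $f_m\in X_m$ with $f_m\to f$. Fix $n\ge2$. For all large $m$, the system*
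$$
x-f_m+G_m\,g(\cdot,x)=0,\qquad x\in X_m,
$$
*has a regular solution $x_m^*$ near $x^*$. For almost every $v\in X_m$, the iterates starting from $x_m^*+tv$ satisfy*
$$
\|x_k-x_m^*\|=(C_k+o(1))\,|t|^{p^k}\quad\text{as }t\to0,\qquad C_k>0,\quad0\le k\le n.
$$
*In particular, $COC_k\to p$ as $t\to0$ for $1\le k<n$.*

*Proof* Regard the left side as a map $F_m$ on a neighbourhood of $x^*$ in $X$. By the implicit function theorem it has a regular zero $x_m^*\to x^*$, and the equation shows that $x_m^*\in X_m$. The operators $T_k$ of $F_m$ converge in norm to those of $F$. For $k\ge2$ they take values in $X_m$, because $F_m'(x_m^*)$ maps $X_m$ bijectively onto itself.

Hence the term $H_m$ of degree $p$ in the error equation takes values in $X_m$, and $H_m^{n+1}\to H^{n+1}$. The limit is nonzero by Theorem 1. For large $m$, the polynomial map $H_m^n$ is therefore nonzero on $X_m$. So $H_m^k(v)\ne0$ for almost every $v\in X_m$ and all $k\le n$. The error after $k$ steps is $t^{p^k}H_m^k(v)+O(|t|^{p^k+1})$, which proves the claim. □
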